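# Consistent Diffusion Meets Carleman: Globally Convergent Training of Diffusion Models with Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training lets a diffusion model trained on noisy data sample below the noise level of that data. Existing theory identifies the exact minimizer of the population loss. It does not say whether training finds that minimizer, and the loss is evaluated on trajectories of the model itself, which are initially wrong.

We show that training on frozen trajectories can be repelled from the true denoiser when the noise levels have comparable weights. We then give exponentially decaying weights under which it converges from every initialization. The data must have Lipschitz denoisers, and the networks must be Lipschitz and able to approximate them. Each round of least-squares training halves the error, down to a prescribed floor. Every no-regret learner also converges, including SGD on models with fixed features. The guarantees cover finite datasets and a discrete sampler, and no constant depends on the dimension. For log-concave data, the sample exponent approaches the minimax one. The main tool is a Carleman inequality for the reverse diffusion, derived from the exchangeability of repeated noisy observations.

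## 1 Introduction

In many imaging problems every training example is noisy. Daras, Dimakis and Daskalakis (2024) proposed a two-part objective for this setting. Ambient Denoising Score Matching learns the denoisers above the noise level $\sigma_n$ of the data, and a consistency loss extends them below it. They proved that the true denoiser is the only minimizer among models whose score is a gradient field.

Uniqueness leaves open whether the method can be trained. Extending a denoiser to lower noise amounts to solving the heat equation backwards, so errors can grow exponentially. Moreover, the only available inputs below $\sigma_n$ are produced by the current model, so a wrong model might confirm itself. Lu, Wu and Yu (2025) raised this objection and reported poor results when training from scratch.

We show that a different sampling of the noise levels in the loss gives a provably convergent method. This paper contributes the following.

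i. **Global convergence.** A single inequality (Theorem 3.2) rules out inaccurate fixed points, gives geometric convergence of training in rounds, and reduces the task to no-regret learning. It needs neither a gradient constraint nor a good initialization.

ii. **Dimension-free accuracy.** Training to accuracy $\varepsilon$ yields a KL error per coordinate that is a power of $\varepsilon$ at each fixed positive noise level. For models with fixed features, SGD achieves this in polynomial time.

iii. **Optimal sample exponent.** For bounded log-concave data and a finite model class, $n$ noisy samples give error $n^{-\theta}$ at level $\sigma<\sigma_n$, for any $\theta<\sigma^2/\sigma_n^2$. No estimator achieves $\theta>\sigma^2/\sigma_n^2$.

iv. **Failure of comparable weights.** With such weights, the true denoiser can be an unstable fixed point, even for Gaussian data and infinitely many samples.

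## 2 Background and Related Work

Let $X\sim p_0$ be a random vector in $\mathbb R^d$ with finite second moment. Write $p_\sigma$ for the law of $X_\sigma=X+\sigma Z$, with $Z$ standard Gaussian. The training examples are independent copies of $X_{\sigma_n}$.

We fix any *anchor* level above $\sigma_n$ and choose units in which it equals $1$. Thus $\sigma_n<1$. Random vectors are measured per coordinate:
$$\|V\|^2=\mathbb E|V|^2/d .$$

### 2.1 Background on denoising diffusion models

The optimal denoiser is $h^*_\sigma(x)=\mathbb E[X\mid X_\sigma=x]$. The second-order Tweedie formula states that
$$\sigma^2\nabla h^*_\sigma(x)=\operatorname{Cov}(X\mid X_\sigma=x).\tag{2.1}$$

We use the levels $\sigma_k^2=m/k$ for $m\le k\le M$, and write $h_k^*=h^*_{\sigma_k}$. Consider repeated observations $z_i=X+\sqrt m\,Z_i$ with independent Gaussian noises. Their running means
$$Y_k=(z_1+\dots+z_k)/k$$
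have laws $p_{\sigma_k}$ and form the true reverse diffusion (see Montanari, 2023). Since $Y_k$ is sufficient for $X$ given $z_1,\dots,z_k$, the process is Markov and $h_k^*(Y_k)$ is a martingale.

Given denoisers $g=(g_k)$, the usual ancestral sampler is
$$\hat Y_m=Y_m,\qquad \hat Y_{k+1}=\frac{k\hat Y_k+g_k(\hat Y_k)+\sqrt m\,\xi_k}{k+1},\tag{2.2}$$
with independent standard Gaussians $\xi_k$. Let $q^g_k$ be the law of $\hat Y_k$.

### 2.2 Prior work on learning denoisers from noisy data

At the anchor, denoising is a regression problem (Moran et al., 2020; Pang et al., 2021; Daras et al., 2024, Theorem 3.1). Put $s=\sqrt{1-\sigma_n^2}$, draw a standard Gaussian $\eta$, and set
$$Y_m=X_{\sigma_n}+s\eta,\qquad U=Y_m-\eta/s .$$
The Gaussian vectors $U-X$ and $Y_m-X$ are uncorrelated, so $U-X$ is independent of $(X,Y_m)$. Consequently
$$\|h_m(Y_m)-U\|^2=\|h_m(Y_m)-h_m^*(Y_m)\|^2+\text{const}.\tag{2.3}$$

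### 2.3 Prior work on learning diffusion models from corrupted data

Daras et al. (2023) introduced consistency. Kruse et al. (2026) extended the uniqueness theorem of Daras et al. (2024) to several non-Gaussian noise laws. These results concern exact population minimizers.

Convergence results exist for EM-like alternatives. Lu et al. (2025) bound the error of the characteristic function at each frequency, given infinitely many samples. Modi et al. (2026) prove geometric convergence assuming a contraction or condition-number inequality for the corruption channel; see also Hosseintabar et al. (2025).

Finite-sample bounds for other estimators appear in Daras et al. (2025), for Gaussian mixtures, and in arXiv:2612.27425, for a nonparametric class. We know of no earlier convergence guarantee for consistency training from noisy data.

## 3 Method

**Assumption 3.1.** There are constants $1\le K\le L$ such that:

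- **Data.** The denoiser $h^*_\sigma$ is $K$-Lipschitz for all $0<\sigma\le1$.
- **Networks.** A network is a family $h=(h_k)_{m\le k\le M}$ of $L$-Lipschitz maps of $\mathbb R^d$. Its last map $h_M$ is the projection onto a fixed closed convex set containing the data, possibly $\mathbb R^d$.

By (2.1) and the Brascamp–Lieb inequality, every log-concave law satisfies the data assumption with $K=1$. More generally, it holds whenever $\nabla^2\log p_0\preceq(1-1/K)I$, which allows arbitrarily many modes. Nothing is assumed about denoisers above the anchor.

Fix $\kappa\in(K,K+1]$ and put $\delta=\kappa-K$. In the upper bounds, $C$ depends only on $K,\kappa,L,\sigma_n$.

### 3.1 A Weighted Consistency Loss

Fix a target accuracy $\varepsilon\in(0,1/2]$. Put $\Lambda=2^{19}L^2/\delta$, and let $\lambda>\Lambda$ solve
$$\varepsilon=(\Lambda/\lambda)^{(1+\delta)/\kappa}e^{-(\lambda-\Lambda)/\kappa}.$$
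Then
$$\tfrac12\log(1/\varepsilon)\le\lambda\le\Lambda+\kappa\log(1/\varepsilon).\tag{3.1}$$
Take $m=\lceil\max(1/\varepsilon,2\lambda^2)\rceil$ and define
$$\lambda_k=\lambda\sigma_k^{2\kappa},\qquad \beta_k=\frac{\lambda_k}{k+1},\qquad b_k=\prod_{j=m}^{k-1}(1-\beta_j),\qquad W_k=\sigma_k^{2\delta}b_k .$$
Let $M$ be the first index after $m$ with $\lambda_M<\Lambda$. The sampler then takes at most $C\varepsilon^{-1}\log(1/\varepsilon)$ steps.

The loss gives weight $\pi_m=1$ to level $m$, and weight $\pi_k=\beta_kW_k$ to each level $m<k<M$. It compares level $k$ with a random later level $T_k$. To draw $T_k$, visit $j=k+1,k+2,\dots$ and stop at $j$ with probability $2\beta_j$, stopping at $M$ in any case. These draws are independent of everything else.

For a trainable network $h$ and a frozen network $g$ that drives (2.2), the objective is
$$J(h;g)=\underbrace{\|h_m(Y_m)-U\|^2}_{\text{ambient score matching}}+\underbrace{\sum_{k=m}^{M-1}\pi_k\Big\|h_k(\hat Y_k)-\mathbb E\big[h_{T_k}(\hat Y_{T_k})\mid\hat Y_k\big]\Big\|^2}_{\text{weighted consistency}}.\tag{3.2}$$
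It uses only noisy data and is a convex quadratic in the function $h$.

### 3.2 Learning the Optimal Denoiser below the Noise Level

We measure a network by its error on the *true* process, which training never observes beyond the anchor:
$$\operatorname{Err}(h)=\sum_{k=m}^{M-1}\frac{W_k}{k+1}\,\|h_k(Y_k)-h_k^*(Y_k)\|^2 .$$
Call a network $h^\circ$ *accurate* if $\|h^\circ_k(Y_k)-h_k^*(Y_k)\|^2\le\varepsilon$ for all $k<M$.

**Theorem 3.2 (Main Theorem).** *Under Assumption 3.1, the following hold.*

*(i) For all networks $g,h$ and every accurate network $h^\circ$,*
$$\operatorname{Err}(h)\le\tfrac12\operatorname{Err}(g)+\frac{18}{\delta}\big(J(h;g)-J(h^\circ;g)\big)+C\varepsilon .\tag{3.3}$$

*(ii) For every network $h$ and every level $\sigma=\sigma_k$ with $m\le k\le M$,*
$$\frac1d\operatorname{KL}(p_\sigma\,\|\,q_k^h)\le C\sigma^{-4}\,\varepsilon^{\sigma^{2\kappa}}\Big(1+\frac{\operatorname{Err}(h)}\varepsilon\Big).$$
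*The final sample satisfies, in quadratic Wasserstein distance,*
$$\frac1d\mathcal W_2^2(p_0,q_M^h)\le\frac{C}{(\log(1/\varepsilon))^{1/\kappa}}\Big(1+\frac{\operatorname{Err}(h)}\varepsilon\Big).$$

The KL bound holds for the whole trajectory up to level $k$, so it also covers posterior sampling given $Y_m$. If the sampler starts from a learned law $q$ in place of $p_1$, the chain rule adds $\operatorname{KL}(p_1\|q)/d$.

By part (ii), training only has to reach $\operatorname{Err}\le C\varepsilon$.

**Corollary 3.3 (Global convergence).** *Let $\mathcal H$ be any class of networks containing an accurate $h^\circ$.*

*(a) If $J(h;h)\le\inf_{\mathcal H}J(\cdot\,;h)+\varepsilon$, then $\operatorname{Err}(h)\le C\varepsilon$.*

*(b) If $J(h^{t+1};h^t)\le\inf_{\mathcal H}J(\cdot\,;h^t)+\varepsilon$ for all $t$, then from every initialization*
$$\operatorname{Err}(h^t)\le2^{-t}\operatorname{Err}(h^0)+C\varepsilon .$$

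*(c) Every sequence of networks satisfies*
$$\frac1n\sum_{t=1}^n\operatorname{Err}(h^t)\le\frac{36}{\delta n}\sum_{t=1}^n\big(J(h^t;h^t)-J(h^\circ;h^t)\big)+C\varepsilon .$$

*Proof.* For (a) and (c), take $g=h$ in (3.3). For (b), iterate (3.3). ∎

The sum on the right of (c) is the regret of an online learner facing the losses $J(\cdot\,;h^t)$.

**Intuition and Proof Overview.** An error at spatial frequency $\omega$ can grow like $e^{\omega^2(1-\sigma^2)}$ without violating consistency. The weights decay like $e^{-\lambda(1-\sigma^{2\kappa})/\kappa}$. Slowly growing errors are detected at the anchor. Quickly growing errors are largest at the last level, where the network is fixed. The decay rate $\lambda_k$ changes with $k$, so an error cannot balance it for long. A Carleman inequality makes this precise: consistency along the true process controls $\operatorname{Err}(h)$, with a constant independent of $\lambda$.

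It remains to replace true trajectories by those of $g$. Their displacement at one level is caused by errors of $g$ at earlier levels, which carry more weight. The weighted squared displacement is therefore $O(\operatorname{Err}(g)/\Lambda)$, up to discretization error. This gain produces the contraction. Appendix A gives the proofs.

### 3.3 Training with Finitely Many Samples

The two-sample estimator of Daras et al. (2023) applies to (3.2). Put $\Pi=\sum_{k<M}\pi_k\le2$ and draw $k$ with probability $\pi_k/\Pi$. Run the sampler from a fresh example to level $k$. Then run two independent continuations $\hat Y,\hat Y'$ with independent horizons $T,T'$. An unbiased estimate of $J(h;g)$ is
$$\frac1d|h_m(Y_m)-U|^2+\frac\Pi d\big\langle h_k(\hat Y_k)-h_T(\hat Y_T),\;h_k(\hat Y_k)-h_{T'}(\hat Y'_{T'})\big\rangle .\tag{3.4}$$
By *stop-gradient SGD* we mean that the current network generates the trajectories, and (3.4) is differentiated with the trajectories held fixed.

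**Theorem 3.4 (SGD).** *Let $\phi_k:\mathbb R^d\to\mathbb R^P$ be $1$-Lipschitz features with $|\phi_k|^2\le P$, where $P\ge d$. Consider the networks*
$$h_k(x)=x+A\phi_k(x),\qquad \|A\|_{\rm op}\le L-1,\qquad \phi_M=0,$$
*and suppose that one of them is accurate. Run projected stop-gradient SGD from any initialization for $n=\lceil P^2/(d\varepsilon^2)\rceil$ steps, with step size $d^{3/2}/(P\sqrt n)$. A uniformly chosen iterate $h$ satisfies $\mathbb E\operatorname{Err}(h)\le C\varepsilon$.*

Each step uses one noisy example. At any fixed $\sigma>0$, a total KL error of $\varepsilon'$ therefore costs polynomially many examples and feature evaluations in $P$ and $1/\varepsilon'$.

For general classes, let $c_h(x)$ be the consistency term of (3.2) conditioned on $Y_m=x$. It is an expectation over the sampler's own randomness and requires no further data. An *empirical round* minimizes the average of $|h_m(Y_m)-U|^2/d+c_h(Y_m)$ over a fresh batch, with $g$ equal to the previous network.

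**Theorem 3.5 (Sample complexity).** *Suppose that the data and all network outputs lie in the ball of radius $B\sqrt d$. Let $\mathcal H$ be a finite class containing a network equal to $h_k^*$ for all $k<M$. Run $\lceil\log_2(1/\varepsilon)\rceil$ empirical rounds with batches of size $\lceil\varepsilon^{-1}\log|\mathcal H|\rceil$, from any initialization. The result satisfies $\mathbb E\operatorname{Err}(h)\le C\varepsilon$, where $C$ may also depend on $B$.*

With $n$ examples in total and $\sigma$ fixed, this gives
$$\frac1d\,\mathbb E\operatorname{KL}(p_\sigma\|\hat q)=O\Big(\Big(\frac{\log|\mathcal H|\,\log n}{n}\Big)^{\sigma^{2\kappa}}\Big)$$
as $n\to\infty$, uniformly in $d$. For log-concave data, we may take $\kappa$ close to $1$ and the anchor close to $\sigma_n$. The exponent then approaches $\sigma^2/\sigma_n^2$.

## 4 Lower Bounds

### 4.1 Comparable weights can repel the true denoiser

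Daras et al. (2024) draw times uniformly and compare predictions one sampler step apart. We consider the corresponding loss on our grid. Take $\sigma_n=1$ in this subsection, so that level $m$ is the level of the data. Let $J_1(h;g)$ be any multiple of the ambient loss plus
$$\sum_{k=m}^{M-1}\rho_k\big\|h_k(\hat Y_k)-\mathbb E[h_{k+1}(\hat Y_{k+1})\mid\hat Y_k]\big\|^2,$$
where $\rho_k\ge0$ and $h_M$ is trainable.

**Proposition 4.1.** *Let $p_0=\mathcal N(0,I_2)$, let $m\ge1$ and $M\ge4m$, and suppose that $1\le\rho_k\le\Gamma$ for $m\le k<4m$. There is a segment of $2$-Lipschitz networks $h^{(t)}=h^*+tw$, $0\le t\le1$, such that*
$$\partial_tJ_1(h^{(t)};h^{(t')})\big|_{t'=t}<0\qquad\text{for all }t\in(0,1].$$
*The endpoint $h^{(1)}$ minimizes $J_1(\cdot\,;h^{(1)})$ on the segment. Its squared error is at least $c\,\Gamma^{-9}$ at all levels $2m\le k\le4m$, for an absolute constant $c>0$.*

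On this convex class, population stop-gradient descent moves away from the truth from every initialization other than the truth itself. A guarantee like Corollary 3.3 for this loss thus requires weights whose ratio grows as a power of the inverse target error.

### 4.2 The exponents

**Proposition 4.2.** *Fix $0<\sigma<\sigma_n<1$. In each case below, for all large $n$, there are two laws in dimension $d=O(\log^2n)$ such that every estimator $\hat q$ based on $n$ noisy examples has $\mathbb E\operatorname{KL}(p_\sigma\|\hat q)/d\ge n^{-\theta}$ under one of them.*

*(a) Here $\theta>\sigma^2/\sigma_n^2$ is arbitrary. The laws are log-concave and supported in the ball of radius $\sqrt d$.*

*(b) Here $K$ is any sufficiently large constant and $\theta=e^{-cK}$, with $c=c(\sigma,\sigma_n)>0$. The laws have $K$-Lipschitz denoisers.*

Part (a) matches Theorem 3.5. It is a standard deconvolution argument (compare Butucea and Tsybakov, 2008). Part (b) shows that an exponent decaying exponentially in $K$, as $\sigma^{2\kappa}$ does, is unavoidable under Assumption 3.1.

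## 5 Discussion and Other Related Work

Weighted estimates for backward parabolic equations go back to Lions and Malgrange (1960). Using Carleman weights to obtain global convergence is an idea from inverse problems (Klibanov, 1997; Baudouin et al., 2013). The closest dimension-free result we know is due to Klartag and Putterman (2021). For log-concave $X$, they show that $\|\mathbb E[f(X)\mid X_\sigma]\|$ is log-convex in $\sigma^2$. Training requires an estimate for approximate martingales observed along the wrong process.

Lemma A.2 adapts the comparison of up-down and down-up walks on high-dimensional expanders (Kaufman and Oppenheim, 2020; Alev and Lau, 2020). It also uses conservation of variance under stochastic localization (Chen and Eldan, 2022). The random horizon comes from temporal-difference learning (Sutton, 1988). The reduction to online learning follows the pattern of DAgger (Ross et al., 2011), although here no expert labels the model's trajectories.

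## 6 Conclusions, Limitations and Future Work

With suitable weights, consistency training from noisy data converges globally, with dimension-free constants and a nearly optimal sample exponent.

The result has four limitations.

- The constants are large. The one in the KL bound is exponential in $L^2/\delta$, and we have not tested the weights experimentally.
- For networks that are nonlinear in their parameters, we assume that the least-squares problems are solved or that the regret is small.
- The Lipschitz assumptions are global, and we do not know the optimal Wasserstein rate under them.
- We treat only additive Gaussian noise.

## Appendix A. Theoretical Results

### A.1 Preliminaries

Set $\pi_M=W_M$ and $\alpha_k=2\beta_k$. For $m\le k<M$, we have $\lambda_k\ge\Lambda$ and $\beta_k\le1/(2\lambda)\le1/4$.

**Lemma A.1 (The weights).**

*(a) For $m\le k<M$, $(1-\tfrac32\beta_k)W_k\le W_{k+1}\le(1-\beta_k)W_k$. Hence $\sum_{k=m+1}^M\pi_k\le1$.*

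*(b) We have $\varepsilon/(4e^2)\le W_M\sigma_M^2\le e\varepsilon$. For $m\le k\le M$, we have $W_k^{-1}\le C\sigma_k^{-2}\varepsilon^{\sigma_k^{2\kappa}-1}$.*

*(c) Let $(\zeta_k)$ be square-integrable and adapted to a filtration $(\mathcal F_k)$ independent of the horizons. Then*
$$\sum_{k=m}^{M-1}\pi_k\big\|\zeta_k-\mathbb E[\zeta_{T_k}\mid\mathcal F_k]\big\|^2\le9\sum_{k=m}^M\pi_k\|\zeta_k\|^2 .$$

*Proof.* (a) We have $W_{k+1}/W_k=(1-\beta_k)(k/(k+1))^\delta$. The last factor lies between $1-1/(k+1)\ge1-\beta_k/2$ and $1$. The sum telescopes because $\beta_kW_k\le W_k-W_{k+1}$.

(b) Both $j^{-\kappa}/(j+1)$ and $\int_j^{j+1}x^{-\kappa-1}dx$ lie between $(j+1)^{-\kappa-1}$ and $j^{-\kappa-1}$. Also $0\le-\log(1-\beta_j)-\beta_j\le\beta_j^2$. Summing gives
$$\Big|\log b_k+\frac\lambda\kappa(1-\sigma_k^{2\kappa})\Big|\le\frac\lambda m+\frac{\lambda^2}m\le1 .$$
With (3.1), this bounds $W_k^{-1}$. The definition of $M$ gives $0<\Lambda-\lambda_M\le\kappa\lambda/m\le\kappa$ and
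$$\tfrac12(\Lambda/\lambda)^{1/\kappa}\le\sigma_M^2\le(\Lambda/\lambda)^{1/\kappa}.$$
Substituting into $W_M\sigma_M^2=\sigma_M^{2(1+\delta)}b_M$ proves the first claim.

(c) Let $\nu_j=\sum_{k=m}^{j-1}\pi_k\mathbb P(T_k\ge j)$. Then $\nu_{m+1}=1\le2W_{m+1}$, and $\nu_{j+1}=(1-2\beta_j)\nu_j+\beta_jW_j$ for $m<j<M$. Induction using (a) gives $\nu_j\le2W_j$. Hence $\sum_k\pi_k\mathbb P(T_k=j)\le4\pi_j$ for all $m<j\le M$. Jensen's inequality yields
$$\sum_k\pi_k\|\mathbb E[\zeta_{T_k}\mid\mathcal F_k]\|^2\le4\sum_j\pi_j\|\zeta_j\|^2 .$$
The triangle inequality finishes the proof. ∎

### A.2 A Carleman Inequality for the Reverse Diffusion

We identify a function at level $k$ with its value at $Y_k$. Let $Q_kf=\mathbb E[f(Y_{k+1})\mid Y_k]$. Its adjoint is $Q_k^*f=\mathbb E[f(Y_k)\mid Y_{k+1}]$. Both are contractions in $L^2$.

**Lemma A.2 (Exchanging noising and denoising).** *For $k>m$ and square-integrable $f=f(Y_k)$,*
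$$\|f\|^2-\|Q_k^*f\|^2\ge\frac k{k+1}\Big(\frac{k-1}k\Big)^K\big(\|f\|^2-\|Q_{k-1}f\|^2\big).$$

*Proof.* Put $\mathcal G=\sigma(z_1,\dots,z_{k-1})$ and $\gamma=1-((k-1)/k)^K$. We first show that every square-integrable function $F$ of $(X,z_1,\dots,z_{k-1})$ with $\mathbb E[F\mid\mathcal G]=0$ satisfies
$$\|\mathbb E[F\mid\mathcal G,z_k]\|^2\le\gamma\|F\|^2 .\tag{A.1}$$

By density, it suffices to treat bounded scalar $F$. Condition on $\mathcal G$, and realize $z_k/m$ as the value at $t=1/m$ of the observation process $tX+B_t$, with $B$ a Brownian motion. By the filtering equation, the posterior mean of $F$ is a martingale whose quadratic variation has rate $|\operatorname{Cov}_t(F,X)|^2$.

The posterior at time $t$ corresponds to noise variance $1/(u+t)\le1$, where $u=(k-1)/m$. By (2.1) and Cauchy–Schwarz,
$$|\operatorname{Cov}_t(F,X)|^2\le\frac K{u+t}\operatorname{Var}_tF .$$
Thus $V(t)=\mathbb E\operatorname{Var}_tF$ satisfies $V'\ge-KV/(u+t)$. It follows that $V(1/m)\ge(1-\gamma)V(0)$, which is (A.1).

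Now let $\bar f=f-\mathbb E[f\mid\mathcal G]$ and $F=\mathbb E[\bar f\mid X,\mathcal G]$. Then
$$\|F\|^2=\langle F,\bar f\rangle=\langle\mathbb E[F\mid\mathcal G,z_k],\bar f\rangle\le\sqrt\gamma\,\|F\|\,\|\bar f\|.$$
Let $Y_k'$ be the mean of $z_1,\dots,z_{k-1},z_{k+1}$. Given $X$ and $\mathcal G$, the variables $Y_k$ and $Y_k'$ are independent and identically distributed. Therefore
$$\langle f(Y_k),f(Y_k')\rangle=\|Q_{k-1}f\|^2+\|F\|^2\le\|f\|^2-(1-\gamma)\|\bar f\|^2 .$$

Finally, average $f$ over the $k+1$ leave-one-out means of $z_1,\dots,z_{k+1}$. By exchangeability, the conditional expectation of this average given $Y_{k+1}$ is $Q_k^*f$. Jensen's inequality gives
$$\|Q_k^*f\|^2\le\frac{\|f\|^2}{k+1}+\frac k{k+1}\langle f(Y_k),f(Y_k')\rangle .$$
Combine the last two displays and use $\|\bar f\|^2=\|f\|^2-\|Q_{k-1}f\|^2$. ∎

**Lemma A.3 (Carleman inequality).** *Let $v_k=v_k(Y_k)$ be square-integrable for $m\le k\le M$, with $v_M=0$. Then*
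$$\delta\sum_{k=m+1}^{M-1}\frac{W_k}k\|v_k\|^2\le\|v_m\|^2+\sum_{k=m}^{M-1}\frac{W_k}{\beta_k}\|v_k-Q_kv_{k+1}\|^2 .$$

*Proof.* Put $\mu_k=(k+1)(k/m)^K/\lambda$. Then $\mu_k\beta_k=\sigma_k^{2\delta}$, and the factor in Lemma A.2 equals $\mu_{k-1}/\mu_k$.

Fix $k$, and set $x=\sqrt{b_k}\,v_k$, $y=\sqrt{b_{k+1}}\,v_{k+1}$ and $t=\sqrt{1-\beta_k}$. Expanding the squares gives
$$\begin{aligned}
b_{k+1}\|v_k-Q_kv_{k+1}\|^2&=\|tx-Q_ky\|^2\\
&\ge\|tx-Q_ky\|^2-\|Q_k^*x-ty\|^2\\
&=\big(\|x\|^2-\|Q_k^*x\|^2\big)-\big(\|y\|^2-\|Q_ky\|^2\big)+\beta_k\big(\|y\|^2-\|x\|^2\big).
\end{aligned}$$
Define $G_k=\mu_{k-1}b_k(\|v_k\|^2-\|Q_{k-1}v_k\|^2)$ for $k>m$, and $G_m=0$. After multiplication by $\mu_k$, the first bracket is at least $G_k$. This follows from Lemma A.2 when $k>m$, and from contractivity when $k=m$. The second bracket becomes $G_{k+1}$.

Sum over $m\le k<M$. The $G$ terms cancel because $G_m=G_M=0$, leaving
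$$\sum_{k=m}^{M-1}\mu_kb_{k+1}\|v_k-Q_kv_{k+1}\|^2\ge-\|v_m\|^2+\sum_{k=m+1}^{M-1}(\sigma_{k-1}^{2\delta}-\sigma_k^{2\delta})\,b_k\|v_k\|^2 .$$
Now use $\mu_kb_{k+1}\le W_k/\beta_k$ and $\sigma_{k-1}^{2\delta}-\sigma_k^{2\delta}\ge\delta\sigma_k^{2\delta}/k$. ∎

For a network $h$, put $w_k=h_k(Y_k)-h_k^*(Y_k)$ for $k<M$, and set $w_M=0$. Define its defects and its loss along the true process by
$$D_k=w_k-\mathbb E[w_{T_k}\mid Y_k],\qquad S(h)=\|w_m\|^2+\sum_{k=m}^{M-1}\pi_k\|D_k\|^2 .$$

**Lemma A.4.** *Every network satisfies $\operatorname{Err}(h)\le(9/\delta)S(h)$. Every accurate network satisfies $S(h^\circ)\le19\varepsilon$.*

*Proof.* Define $v_M=0$ and $v_k=\alpha_kw_k+(1-\alpha_k)Q_kv_{k+1}$ for $k<M$. By the definition of the horizon, $\mathbb E[w_{T_k}\mid Y_k]=Q_kv_{k+1}$. Hence
$$v_k-Q_kv_{k+1}=\alpha_kD_k,\qquad w_k-v_k=(1-\alpha_k)D_k .$$
Lemma A.3 gives
$$\delta\sum_{m<k<M}\frac{W_k}k\|v_k\|^2\le2\|w_m\|^2+2\|D_m\|^2+4\sum_{m\le k<M}\beta_kW_k\|D_k\|^2\le4S(h).$$
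For $m<k<M$, we have $W_k/(k+1)=\pi_k/\lambda_k\le\pi_k/2$. Therefore
$$\operatorname{Err}(h)\le\|w_m\|^2+\sum_{m<k<M}\pi_k\|D_k\|^2+2\sum_{m<k<M}\frac{W_k}k\|v_k\|^2\le\Big(1+\frac8\delta\Big)S(h).$$
The first claim follows since $\delta\le1$. The second follows from Lemma A.1(a) and (c). ∎

### A.3 Training on the Model's Own Trajectories

We couple the true process with the sampler of $g$. At step $k$, draw a fresh $X^{(k)}$ from the posterior given $Y_k$, independently of $\xi_k$, and set
$$Y_{k+1}=\frac{kY_k+X^{(k)}+\sqrt m\,\xi_k}{k+1}.$$
Here $\xi_k$ is the same noise as in (2.2). This is the correct transition for $Y$.

Let $\mathcal F_k$ be generated by $Y_m$ and all $X^{(j)},\xi_j$ with $j<k$. Each of $Y$ and $\hat Y$ is Markov with respect to this filtration, and $h_k^*(Y_k)$ is a martingale for it. Put $e_k=\|\hat Y_k-Y_k\|$, so that $e_m=0$.

**Lemma A.5 (Displacement).**
$$E:=\sum_{k=m}^M\pi_ke_k^2\le\frac{32}\Lambda\operatorname{Err}(g)+4\varepsilon .$$

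*Proof.* Subtracting the two recursions gives
$$k(\hat Y_k-Y_k)=\sum_{j=m}^{k-1}\big(g_j(\hat Y_j)-h_j^*(Y_j)\big)-\sum_{j=m}^{k-1}\big(X^{(j)}-h_j^*(Y_j)\big).$$
The second sum consists of martingale differences of squared norm at most $\sigma_j^2\le1$. Put
$$f_j=\|g_j(Y_j)-h_j^*(Y_j)\|+Le_j,\qquad s_k=\frac1k\sum_{j=m}^{k-1}f_j .$$
Then $e_k\le s_k+m^{-1/2}$ and $s_{k+1}\le s_k+f_k/(k+1)$.

Apply $(a+b)^2\le a^2/(1-t)+b^2/t$ with $t=\beta_k/2$. Since $W_{k+1}\le(1-\beta_k/2)^2W_k$,
$$W_{k+1}s_{k+1}^2\le\Big(1-\frac{\beta_k}2\Big)W_ks_k^2+\frac{2W_kf_k^2}{\lambda_k(k+1)}.$$
Summing, with $s_m=0$ and $\lambda_k\ge\Lambda$, yields
$$\sum_{k=m}^M\pi_ks_k^2\le4\sum_{k=m}^{M-1}\frac{W_kf_k^2}{\lambda_k(k+1)}\le\frac8\Lambda\operatorname{Err}(g)+\frac{8L^2}{\Lambda^2}E .$$
By Lemma A.1(a), $E\le16\operatorname{Err}(g)/\Lambda+16L^2E/\Lambda^2+2/m$. The claim follows because $16L^2/\Lambda^2\le1/2$ and $1/m\le\varepsilon$. ∎

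**Proof of Theorem 3.2(i).** Remove the constant in (2.3) from $J$. What remains is the nonnegative loss
$$\mathcal L(h;g)=\|w_m\|^2+\sum_{k=m}^{M-1}\pi_k\|R_k\|^2,\qquad R_k=h_k(\hat Y_k)-\mathbb E[h_{T_k}(\hat Y_{T_k})\mid\mathcal F_k].$$
Write $h_k(\hat Y_k)=h_k^*(Y_k)+w_k+\zeta_k$. For $k<M$, we have $\|\zeta_k\|\le Le_k$. At the last level,
$$\|\zeta_M\|\le e_M+\|h_M(Y_M)-X\|\le e_M+\sigma_M .$$
Since $h_k^*(Y_k)$ is a martingale, $R_k-D_k=\zeta_k-\mathbb E[\zeta_{T_k}\mid\mathcal F_k]$. Lemmas A.1 and A.5 give
$$\sum_k\pi_k\|R_k-D_k\|^2\le\Delta:=18L^2E+18W_M\sigma_M^2\le\frac{576L^2}\Lambda\operatorname{Err}(g)+C\varepsilon .$$
The quantity $\Delta$ does not depend on $h$. Applying this bound to both $h$ and $h^\circ$, we obtain
$$S(h)\le2\mathcal L(h;g)+2\Delta,\qquad\mathcal L(h^\circ;g)\le2S(h^\circ)+2\Delta .$$
Hence
$$S(h)\le2\big(\mathcal L(h;g)-8\mathcal L(h^\circ;g)\big)+32S(h^\circ)+34\Delta .$$
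Now apply Lemma A.4. Since $9\cdot34\cdot576<2^{18}$,
$$\operatorname{Err}(h)\le\tfrac12\operatorname{Err}(g)+\frac{18}\delta\big(\mathcal L(h;g)-8\mathcal L(h^\circ;g)\big)+C\varepsilon .\tag{A.2}$$
This implies (3.3), because $\mathcal L(h^\circ;g)\ge0$. ∎

**Proof of Theorem 3.2(ii).** Take $g=h$, and let $r_j=\mathbb E|X-h_j^*(Y_j)|^2$. Given the current state, the next state is an invertible affine function of the next observation. The sampler draws that observation from $\mathcal N(h_j(Y_j),mI)$. The expected KL divergence of step $j$ is therefore
$$\frac{r_j+d\|w_j\|^2}{2m}-I(X;z_{j+1}\mid Y_j).$$
By sufficiency, the information term equals $I(X;Y_{j+1})-I(X;Y_j)$. The derivative of mutual information with respect to precision is half the MMSE (Guo et al., 2005), so this term is at least $r_{j+1}/(2m)$.

The chain rule and $r_m\le d$ now give
$$\frac1d\operatorname{KL}(p_{\sigma_k}\|q_k^h)\le\frac1{2m}+\frac1{2m}\sum_{j=m}^{k-1}\|w_j\|^2\le\frac\varepsilon2+\frac{\operatorname{Err}(h)}{2\sigma_k^2W_k}.$$
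Lemma A.1(b) yields the KL bound. For the final sample, Lemmas A.5 and A.1(b) give
$$\frac1d\mathcal W_2^2(p_0,q_M^h)\le2\sigma_M^2+\frac{2E}{W_M}\le C\sigma_M^2\Big(1+\frac{\operatorname{Err}(h)}\varepsilon\Big).$$
Finally, $\sigma_M^2\le(\Lambda/\lambda)^{1/\kappa}$, and (3.1) applies. ∎

### A.4 Finitely Many Samples

**Proof of Theorem 3.4.** For these networks,
$$\hat Y_T-\hat Y_k=\sum_{j=k}^{T-1}\frac{A\phi_j(\hat Y_j)+\sqrt m\,\xi_j}{j+1}.$$
The noise part has second moment at most $d$. The drift part has length at most $L\sqrt P\,(1+\sum_{k<j<T}\alpha_j)$. The last sum exceeds $t$ with probability at most $e^{-t}$, by the definition of $T$.

Thus each residual in (3.4) has second moment at most $CP$. The gradient of (3.4) in $A$ is $1/d$ times a sum of three outer products, each of a residual and a vector of length at most $4\sqrt P$. Its expected squared Frobenius norm is at most $CP^2/d^2$. The constraint set has squared Frobenius diameter at most $4L^2d$.

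Let $G_t$ be the stochastic gradient and $\tau$ the step size. Nonexpansiveness of the projection gives the standard inequality (Zinkevich, 2003)
$$\sum_{t=1}^n\langle G_t,A_t-A^\circ\rangle\le\frac{2L^2d}\tau+\frac\tau2\sum_{t=1}^n|G_t|_F^2 .$$
Given the past, $G_t$ is an unbiased gradient of the convex function $A\mapsto J(h^A;h^t)$ at $A_t$. The expected average regret is therefore at most $CP/\sqrt{dn}\le C\varepsilon$. Apply Corollary 3.3(c). ∎

**Proof of Theorem 3.5.** Condition on the previous network $g$. Let $h^\circ$ be the exact network, and let $\ell_h$ be the loss of one example. Then
$$\ell_h-\ell_{h^\circ}=\frac{|w_m|^2-2\langle w_m,U-h_m^*(Y_m)\rangle}d+c_h-c_{h^\circ}.$$
Exponential tilts of the posterior at level $1$ are again posteriors at that level, so they have covariance at most $KI$. Given $Y_m$, the vector $U-h_m^*(Y_m)$ is therefore centered and sub-Gaussian, with variance proxy $v=K+\sigma_n^2/s^2$.

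Put $t=\min(1/(4v),1/(10B^2))$. We have $|w_m|^2/d\le4B^2$ and $0\le c_h\le8B^2$. Using $e^{-a+b}\le1-a/2+2b$ for $a,b\in[0,1]$, we get
$$\mathbb Ee^{-t(\ell_h-\ell_{h^\circ})}\le\mathbb Ee^{-t(|w_m|^2/(2d)+c_h)+tc_{h^\circ}}\le e^{-t\Psi(h)/4},$$
where $\Psi(h)=\mathcal L(h;g)-8\mathcal L(h^\circ;g)$.

On a batch of size $N$, the minimizer $\hat h$ has empirical loss at most that of $h^\circ$. Summing over $\mathcal H$ gives $\mathbb Ee^{Nt\Psi(\hat h)/4}\le|\mathcal H|$. Hence $\mathbb E\Psi(\hat h)\le4\log|\mathcal H|/(Nt)\le C\varepsilon$.

By (A.2), each round halves the expected error and adds at most $C\varepsilon$. The initial error is at most $4B^2\sum_k\beta_kW_k\le4B^2$. ∎

### A.5 Lower Bounds

**Proof of Proposition 4.1.** Here $h_k^*(x)=kx/(k+m)$. We perturb only the second output coordinate. The first coordinate $u_k$ of $h_k^*(\hat Y_k)$ then satisfies
$$u_{k+1}=u_k+\frac{\sqrt m\,\xi_{k,1}}{k+m+1}.$$
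It is a centered Gaussian martingale. Its variances $V_k$ increase from $1/2$, stay below $1$, and satisfy $V_{3m}-V_{2m}\ge1/16$.

Put $\omega^2=16\log(4000\Gamma)$. The process $\varphi_k=e^{\omega^2(V_k-1)/2}\sin(\omega u_k)$ is a martingale, and
$$\tfrac14e^{\omega^2(V_k-1)}\le\mathbb E\varphi_k^2\le e^{\omega^2(V_k-1)}.$$
Let $a_k=(k-m)/m$ for $m\le k\le2m$, and $a_{k+1}=a_k\big(1-\frac1{2(k+m+1)}\big)$ for $k\ge2m$. Then $1/2\le a_k\le1$ for $2m\le k\le4m$.

Define $w_k=(0,a_k\varphi_k/\omega)$, viewed as a function of the state, and put $w=0$ above the noise level of the data. Each $w_k$ is $1$-Lipschitz and $w_m=0$, so the ambient loss does not depend on $t$.

Along the trajectories of $h^{(t')}$, the expected increment of $h^{(t)}$ has first coordinate zero and second coordinate
$$\Big(t(a_{k+1}-a_k)+\frac{t'a_k}{k+m+1}\Big)\frac{\varphi_k}\omega .$$
The derivative in the statement is thus a positive multiple of
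$$\sum_k\rho_k\,\mathbb E\varphi_k^2\;(a_{k+1}-a_k)\Big(a_{k+1}-a_k+\frac{a_k}{k+m+1}\Big).$$
The terms with $k<2m$ sum to at most $(2\Gamma/m)e^{\omega^2(V_{2m}-1)}$. For $k\ge2m$, the product of the last two factors equals $-a_k^2/(4(k+m+1)^2)$. The terms with $3m\le k<4m$ alone sum to at most $-e^{\omega^2(V_{3m}-1)}/(1600m)$. The total is negative because $e^{\omega^2/16}>3200\Gamma$.

Convexity in $t$ shows that $t=1$ is a minimizer when $t'=1$. Under the true process, the first coordinate of $h_k^*(Y_k)$ is also centered Gaussian with variance at least $1/2$. So for $2m\le k\le4m$,
$$\|w_k(Y_k)\|^2\ge e^{-\omega^2/2}/(32\omega^2)\ge c\,\Gamma^{-9}.\qquad∎$$

**Proof of Proposition 4.2.** We use Le Cam's two-point method. If two $n$-sample laws have total variation distance $o(1)$, then under one of them any estimator errs by at least half the distance between the targets, with probability at least $1/2-o(1)$. KL divergence dominates squared total variation and squared Hellinger distance.

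(a) On the line, let $p=\mathcal N(0,v)$ and $p'=(1+a\sin\omega x)\,p$, with $a=1/(2v\omega^2)\le1/2$. Both are log-concave, since $(\log(1+a\sin\omega x))''\le2a\omega^2=1/v$. With $r(\sigma)=v\sigma^2/(v+\sigma^2)$,
$$\frac{p'_\sigma}{p_\sigma}(y)=1+ae^{-\omega^2r(\sigma)/2}\sin\frac{\omega vy}{v+\sigma^2}.$$
Fix $v$ so large that $r(\sigma)/r(\sigma_n)<\theta$, and take $\omega^2=\log n/r(\sigma_n)$. Then $n\chi^2(p'_{\sigma_n}\|p_{\sigma_n})\le a^2\to0$, whereas
$$\operatorname{TV}^2(p_\sigma,p'_\sigma)\ge n^{-r(\sigma)/r(\sigma_n)-o(1)}.$$
Take $d=\lceil\log^2n\rceil$. Condition both laws on $[-\sqrt d,\sqrt d]$ and place them on a coordinate axis of $\mathbb R^d$. Conditioning preserves log-concavity and changes each law by less than any power of $1/n$ in total variation. Dividing the risk by $d$ costs only a factor $n^{-o(1)}$.

(b) Let $X=aS+G$, where $a^2=K-1$ and $G$ is an independent standard Gaussian. The vector $S$ is either uniform on $\{\pm1\}^d$ or has density $1+\frac12\prod_iS_i$ with respect to the uniform law.

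In both cases the posterior of $S$ has density at most $3$ with respect to a product law, so its covariance is at most $3I$. At any noise variance $\tau$,
$$\operatorname{Cov}(X\mid X_{\sqrt\tau})\preceq\Big(\frac\tau{1+\tau}+\frac{3a^2\tau^2}{(1+\tau)^2}\Big)I\preceq K\tau I .$$
Both laws therefore have $K$-Lipschitz denoisers.

Their likelihood ratio at level $\sigma$ is $1+\frac12\prod_i\tanh(ay_i/(1+\sigma^2))$. Their squared Hellinger distance is thus within absolute constant factors of $(1-\epsilon_\sigma)^d$, where $\epsilon_\sigma$ is the MMSE of a uniform sign at signal-to-noise ratio $a^2/(1+\sigma^2)$. This MMSE is within constant factors of the Bayes error probability, so
$$\epsilon_\sigma=\exp\Big(-\frac{(1+o(1))a^2}{2(1+\sigma^2)}\Big)\qquad(a\to\infty).$$
Take $d=\lceil2\log n/\epsilon_{\sigma_n}\rceil$. The $n$-sample laws are then asymptotically indistinguishable. The squared Hellinger distance at level $\sigma$, divided by $d$, is at least $n^{-4\epsilon_\sigma/\epsilon_{\sigma_n}-o(1)}$. For suitable $c>0$ and all large $K$, we have $4\epsilon_\sigma/\epsilon_{\sigma_n}<e^{-cK}$. ∎
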